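# MOVABLE VERSUS FIXED SWITCHING POINTS IN THE ON/OFF BOUNDARY CONTROL OF SCALAR BALANCE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is gained by moving the switching points of an on/off boundary control instead of confining them to a time grid. The state solves a scalar balance law with smooth uniformly convex flux and smooth Lipschitz source. The boundary datum alternates between two ordered $C^1$ inflow modes, and the final state is observed away from the boundary. For $C^2$ tracking functionals with a $BV$ desired state, we show that the optimal value with $n$ movable switching points exceeds the relaxed value by $(C+o(1))n^{-2}$. We identify $C$ and, if $C>0$, the limit distributions of the optimal switching points. No nondegeneracy of shocks is assumed. On a grid of step $h$ the answer is arithmetic. For a $C^1$ target generated by a $C^1$ control strictly between the modes, the least $L^r$-error is comparable to the $L^r$-norm of $\min_{p/q}(qh+|\alpha-p/q|)$, where $\alpha$ is the duty cycle of that control. For such targets, $N$ movable switching points give an $L^2$-error of order $N^{-1}$. A grid with $N$ steps gives order $N^{-2/3}$ if $\alpha'$ does not vanish, and order $N^{-1}$ only if $\alpha$ is a rational constant.

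**Key words.** optimal control; scalar balance law; switched boundary data; quantization; Diophantine approximation

**AMS subject classifications.** 49J20; 35L65; 49M20; 11J04

## 1. Introduction.

In this paper we study how well an entropy solution can be steered by a boundary datum that only alternates between two given modes $u^-<u^+$. The cost is

$$J(y(T,\cdot))=\int_a^b\psi(y(T,x),y_d(x))\,dx,\qquad 0<a<b,\tag{1.1}$$

and $y=y(u)$ solves, on $\Omega=(0,\infty)$,

$$y_t+f(y)_x=g(t,x,y),\qquad y(0,\cdot)=u_0,\qquad y(\cdot,0+)=u\ \text{ in the sense of (2.1)}.\tag{1.2}$$

Building on [20], Pfaff and Ulbrich [15] differentiate (1.1) with respect to the switching points of $u$. Traffic lights, shifts of rarefaction centers and systems were treated later in [16, 18, 4]. In these works the number of switching points is fixed. In its outlook, [15] proposes to compare discretizations whose time steps follow the switching points with discretizations whose steps are fixed. This suggests a question about the control problem itself: *what can $N$ movable switching points achieve, and how much is lost if they must lie on a grid with $N$ steps?*

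The closest quantitative results known to us are first-order upper bounds. Rounding a relaxed control on a grid of step $h$ costs $O(h)$ for ordinary differential equations [17] and for semilinear hyperbolic systems [11]. For traffic models, Han et al. [10] estimate the difference between signalized and averaged cumulative flows in terms of the cycle length, and [8] develops a rounding heuristic. Attainable profiles without a switching constraint were described in [2]. Optimal control by projection onto monotone functions appears in [1].

We determine the exact asymptotics for movable switching points (Theorem 3.3). The source may be nonlinear and change sign, outflow may occur, and the desired state need not be attainable. For regular attainable targets we also determine the exact order of the error on a grid (Theorem 3.4). It depends on how well the duty cycle is approximated by fractions.

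Both results rest on the fact that, up to an exact local rounding, an on/off control quantizes the map sending $x$ to the foot of its backward characteristic. The cube-root density in Theorem 3.3 is that of high-resolution quantization theory [9], and the exponent $2/3$ is familiar from Jarník's work on lattice points [12]. Diophantine effects are also known in sigma-delta modulation [19], where the filter is linear.

In §2 we prove the structural properties that we need. The main results are stated in §3 and proved in §4.

## 2. The initial-boundary value problem.

### 2.1. Entropy solutions and admissible controls.

The following assumptions hold throughout.

**(A1)** $f\in C^3(\mathbb R)$ and $f''\ge m_f>0$. The source satisfies $g\in C^2([0,T]\times\mathbb R^2)$, with $g(\cdot,\cdot,0)$ and $\nabla g$ bounded. Moreover $u_0\in BV(\Omega)$.

**(A2)** $u^\pm\in C^1([0,T])$, $u^-<u^+$ and $f'(u^-)>0$ on $[0,T]$.

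**(A3)** $\psi\in C^2(\mathbb R^2)$ and $y_d\in BV([a,b])$.

Let $U_{\rm ad}$ be the set of piecewise $C^1$ functions $u$ with $u^-\le u\le u^+$. An *on/off control* equals $u^-$ or $u^+$ between finitely many switching points. We write $U_n$ for those with at most $n$ switching points and $U^h$ for those whose switching points lie in $h\mathbb Z$. Functions of bounded variation are taken right-continuous. The positive constants $c,C$ may change from line to line.

For $u\in U_{\rm ad}$, the boundary condition of [3] says that for almost every $t$

$$y(t,0+)=u(t)\qquad\text{or}\qquad f'(y(t,0+))<0\ \text{ and }\ f(y(t,0+))\ge f(u(t)).\tag{2.1}$$

In either case $y(t,0+)\le u(t)$ and $f(y(t,0+))\ge f(u(t))$. In the second case $f'(y(t,0+))\le-c$, by (A2). The characteristic system is

$$\dot\zeta=f'(v),\qquad \dot v=g(t,\zeta,v).\tag{2.2}$$

We use the following standard facts [3, 5, 6, 13].

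**Proposition 2.1.** *For $u\in U_{\rm ad}$, problem (1.2) has a unique entropy solution $y\in C([0,T];L^1_{\rm loc})$. It is locally $BV$ up to the boundary and bounded independently of $u$. For $t>0$ the one-sided limits exist and $y(t,x-)\ge y(t,x+)$.*

*Follow the solution of (2.2) with $(\zeta,v)(\bar t)=(\bar x,y(\bar t,\bar x\pm))$ backward until it meets $x=0$ or $t=0$. At all intermediate times, $y(t,\zeta(t)-)=y(t,\zeta(t)+)=v(t)$.*

We call these curves *backward characteristics*. By uniqueness for (2.2), they do not cross.

Consider two of them, through $(t,x)$ and $(t,x')$ with $x<x'$. They exist for a time $c\min(1,t,x)$, and their difference quotient $R=(v'-v)/(\zeta'-\zeta)$ obeys $\dot R\le C-\frac12m_fR^2$. This gives the Oleinik estimate

$$y(t,x')-y(t,x)\le \frac{C\,(x'-x)}{\min(1,t,x)}.\tag{2.3}$$

### 2.2. Comparison and structure at the boundary.

Let $y,z$ be the solutions for $u,\tilde u\in U_{\rm ad}$, and put $\tilde a=\int_0^1f'(y+\lambda(z-y))\,d\lambda$. By Kružkov's doubling argument and (2.1), the function $d=(z-y)^+$ satisfies

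$$d_t+(\tilde a d)_x\le\|g_y\|_\infty d,\qquad (\tilde ad)(t,0+)\le(f(\tilde u)-f(u))^+.\tag{2.4}$$

The same holds with the two solutions interchanged. Thus $u\mapsto y(u)$ preserves order, and

$$\|(z-y)(T,\cdot)\|_{L^1(\Omega)}\le C\|\tilde u-u\|_{L^1(0,T)}.\tag{2.5}$$

We shall integrate (2.4) over regions bounded by a Lipschitz curve $\gamma$. The rightward flux across $\gamma$ is $(\tilde a-\dot\gamma)d$, evaluated from inside the region.

For $(x,\eta)\in\Omega\times\mathbb R$, solve (2.2) with $(\zeta,v)(T)=(x,\eta)$. Let $\Theta(x,\eta)$ be the last zero of $\zeta$ in $[0,T]$, or $0$ if there is none, and let $W(x,\eta)=v(\Theta(x,\eta))$. We call $\Theta$ the *foot*.

**Lemma 2.2 (Comparison).**

(i) *Let $\theta=\Theta(\bar x,y(T,\bar x))$. If $\tilde u\ge u$ on $(0,\theta)$, then $z(T,\cdot)\ge y(T,\cdot)$ on $(\bar x,\infty)$. If $\tilde u\le u$ on $(\theta,T)$, then $z(T,\cdot)\le y(T,\cdot)$ on $(0,\bar x)$.*

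(ii) *Let $\tilde u\le u$ on $(0,\sigma)$ and $\tilde u\ge u$ on $(\sigma,T)$. Then there is $x_\sigma\ge0$ such that $(z-y)(T,\cdot)$ is nonnegative on $(0,x_\sigma)$ and nonpositive on $(x_\sigma,\infty)$.*

*Proof.* (i) Along the backward characteristic $\zeta$ of $y$,

$$(\tilde a-\dot\zeta)(z-y)=f(z)-f(y)-f'(y)(z-y)\ge0.$$

Hence $(y-z)^+$ has no inflow into the region to the right of $\zeta$, and $(z-y)^+$ has none into the region to its left. In each case the hypothesis excludes inflow through $x=0$. Gronwall's lemma gives both claims.

(ii) As in [15], extend $\tilde a$ to $x<0$ by a constant exceeding $\sup|\tilde a|$. Let $\gamma$ be a Filippov solution [7] of $\dot\gamma=\tilde a(t,\gamma)$ with $\gamma(\sigma)=0$. Then $\gamma\ge0$. Since $\tilde a$ only jumps downward, $\tilde a(t,\gamma+)\le\dot\gamma\le\tilde a(t,\gamma-)$ almost everywhere.

The function $(z-y)^+$ vanishes at time $\sigma$ and has no inflow into $\{x>\gamma\}$. On each component of $\{\gamma>0\}$, the function $(y-z)^+$ has no inflow into $\{0<x<\gamma\}$ from either side. Gronwall's lemma proves the claim with $x_\sigma=\gamma(T)$. ∎

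Let $\Gamma$ be the closure in $\Omega\times\mathbb R$ of the set of all points $(x,y(T,x\pm;u))$, $u\in U_{\rm ad}$. Part (i) of the next lemma is a version of a result of Perrollaz [14]; see [15, Proposition 2.5]. Our proof needs no sign condition on $g$.

**Lemma 2.3 (Feet of characteristics).**

(i) *If $(x,y(T,x\pm;u))$ has foot $\theta>0$, then $u(\theta+)\le W\le\max\{u(\theta-),u(\theta+)\}$ at this point.*

(ii) *The function $\Theta$ is continuous on $\Gamma$. At a point of $\Gamma$ with $\Theta>0$ we have $u^-(\Theta)\le W\le u^+(\Theta)$, and $(\Theta,W)$ is a $C^2$-diffeomorphism near that point.*

*Proof.* (i) Let $M_g$ bound $|g|$ on the range of the solutions. Take $t_0\in[\theta,T)$ and $k(t)=k_0-M_g(t-t_0)$, with $k\le u$ and $f'(k)\ge0$ on $[t_0,t_0+\delta]$. Integrate the entropy inequality for $(k-y)^+$ over $\{0<x<\zeta(t)\}$. There is no inflow at $x=0$ by (2.1), and the source term has the favorable sign. Uniform convexity bounds the outflow through $\zeta$ from below, so

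$$\frac{m_f}2\int_{t_0}^{t_0+\delta}\big((k-v)^+\big)^2dt\le C\zeta(t_0).\tag{2.6}$$

Taking $t_0=\theta$ and $k_0\uparrow u(\theta+)$, with $\delta$ small, gives the lower bound.

For the upper bound, let $k_0=\sup_{|t-\theta|<\delta}u$ and $k(t)=k_0+M_g(t-\theta+\delta)$. The entropy $(y-k)^+$ has zero boundary trace, and its flux is at least $f'(k_0)(y-k)^+$. It therefore vanishes in the wedge $0<x<f'(k_0)(t-\theta+\delta)$, $|t-\theta|<\delta$. Thus $W\le k_0+M_g\delta$, and we let $\delta\to0$.

(ii) Continuous dependence for (2.2) makes $\Theta$ upper semicontinuous, hence continuous where it vanishes. Let a point of $\Gamma$ have foot $\theta>0$, and approximate it by points $(x^j,y(T,x^j\pm;u^j))$ with feet $\theta^j$. Apply (2.6) to these with $t_0=\max(\theta,\theta^j)\to\theta$ and $k_0<u^-(\theta)$. The right-hand side tends to zero, so $W\ge u^-(\theta)$.

The limiting characteristic thus meets $x=0$ transversally. By the implicit function theorem $(\Theta,W)$ is $C^2$ nearby, and the forward flow gives its inverse. The bound $W\le u^+(\theta)$ now follows from (i). ∎

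### 2.3. Terminal profiles.

Let $\mathcal A_n$ and $\mathcal A^h$ be the sets of *profiles* $y(T,\cdot;u)$ with $u\in U_n$ and $u\in U^h$. Let $\mathcal A$ be the closure in $L^1_{\rm loc}(\Omega)$ of the profiles with $u\in U_{\rm ad}$. By (2.3) and (2.5), $\mathcal A$ and $\mathcal A_n$ are compact.

There is a constant $E$ such that $\varphi(x)-Ex$ is nonincreasing on $(a/2,\infty)$ for all $\varphi\in\mathcal A$. On this half-line we put

$$\omega_\varphi=(E+1)\,dx-d\varphi\ \ge\ dx.$$

By (2.3), if $\varphi^k\to\varphi$ in $\mathcal A$, $x^k\to x$, and $\varphi$ is continuous at $x$, then $\varphi^k(x^k)\to\varphi(x)$.

The graph of each $\varphi\in\mathcal A$ lies in $\Gamma$. The ordering of backward characteristics passes to limits, so

$$\Theta_\varphi(x):=\Theta(x,\varphi(x))$$

is nonincreasing. We write $(\zeta,v)(\cdot;\theta,w)$ for the solution of (2.2) with $(\zeta,v)(\theta)=(0,w)$.

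**Lemma 2.4 (Fan coordinates).** *Let $\varphi\in\mathcal A$ be differentiable at $x_0\ge a/2$, with $\theta_0=\Theta_\varphi(x_0)>0$. On a rectangle $Q$ around $(x_0,\theta_0)$ there is a $C^2$ function $Y$ with*

$$Y(x_0,\theta_0)=\varphi(x_0),\qquad \Theta(x,Y(x,\theta))=\theta,\qquad Y_\theta>0.$$

*The characteristic $\Xi(\cdot;x,\theta)$ with end data $(x,Y(x,\theta))$ satisfies $\Xi_x>0$ on $(\theta,T]$ and $\Xi_\theta<0$ on $[\theta,T)$. Along it, $\zeta_w>0$ on $(\theta,T]$ and $Y_x=(v_w/\zeta_w)(T)\le C$.*

*Proof.* The linearization of (2.2) is

$$\dot{\delta\zeta}=f''\delta v,\qquad \dot{\delta v}=g_x\delta\zeta+g_y\delta v.$$

The Wronskian of two solutions has constant sign. Let $(\delta\zeta,\delta v)$ have end data $(1,\varphi'(x_0))$. Since characteristics are ordered, $\delta\zeta\ge0$ on $[\theta_0,T]$. An interior zero would be a double zero and force $(\delta\zeta,\delta v)\equiv0$. Hence $\delta\zeta>0$ on $(\theta_0,T]$.

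The solution $(\zeta_w,v_w)$ starts from $(0,1)$. The Wronskian $v_w\delta\zeta-\zeta_w\delta v$ is therefore nonnegative, and $\zeta_w/\delta\zeta$ is nondecreasing. As $\zeta_w>0$ just after $\theta_0$, it is positive on $(\theta_0,T]$. This persists for nearby characteristics, because $\zeta_w/(t-\theta)$ extends continuously and positively to $t=\theta$.

Solve $\zeta(T;\theta,w)=x$ for $w$, and put $Y=v(T;\theta,w)$. The Wronskian $v_\theta\zeta_w-\zeta_\theta v_w$ equals $f'(w)>0$ at $t=\theta$. Hence $Y_\theta>0$, and $\zeta_\theta/\zeta_w$ is strictly increasing in $t$. The claimed signs follow from

$$\Xi_x=\frac{\zeta_w(t)}{\zeta_w(T)},\qquad \Xi_\theta=\zeta_w(t)\Big(\frac{\zeta_\theta}{\zeta_w}(t)-\frac{\zeta_\theta}{\zeta_w}(T)\Big),\qquad \Xi_\theta|_{t=\theta}=-f'(w).$$

Finally, $v_w/\zeta_w$ satisfies the Riccati inequality used for (2.3), on an interval of length $T-\theta\ge c$. ∎

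The function $Y(\cdot,\theta)$ is the rarefaction fan centered at $(\theta,0)$. Near $x_0$ we have $\varphi=Y(\cdot,\Theta_\varphi)$.

## 3. Optimal switching.

### 3.1. Definitions.

We put

$$J_n=\min_{\mathcal A_n}J,\qquad J_\infty=\inf_{u\in U_{\rm ad}}J(y(T,\cdot;u))=\min_{\mathcal A}J.$$

A minimizer of $J$ in $\mathcal A$ is called an *optimal profile*.

**Definition 3.1.** A point of $\Gamma$ is *free* if $\Theta>0$ and $u^-(\Theta)<W<u^+(\Theta)$ there. We say that $x$ is free for $\varphi$ if $(x,\varphi(x))$ is free. In the situation of Lemma 2.4, the *slope deficit* is

$$s_\varphi(x_0)=Y_x-\varphi'(x_0)=-Y_\theta\,\Theta_\varphi'(x_0)\ge0,$$

with $Y_x,Y_\theta$ evaluated at $(x_0,\theta_0)$. At free points of differentiability in $(a,b)$ we put

$$\rho_\varphi=\big(\psi_{yy}(\varphi,y_d)^+\,s_\varphi^2\big)^{1/3},$$

and elsewhere $\rho_\varphi=0$. Finally, $\Lambda(\varphi)=\int_a^b\rho_\varphi\,dx$.

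The integral is finite because $s_\varphi\le C+|\varphi'|$. By Lemma 2.3(i), for an on/off control *the foot of every free point is a switching point from $u^+$ to $u^-$*.

### 3.2. Movable switching points.

The first result gives uniform approximation, even for profiles with infinitely many shocks.

**Theorem 3.2 (Rounding).** *Let (A1)–(A2) hold. There is a constant $C$ such that for all $\varphi\in\mathcal A$ and $n\ge1$, some $\chi\in\mathcal A_n$ satisfies*

$$\|\chi-\varphi\|_{L^\infty(a,b)}\le\frac Cn,\qquad \max_{x\in[a,b]}\Big|\int_a^x(\chi-\varphi)\Big|\le\frac C{n^2}.$$

*For every functional satisfying (A3), this $\chi$ has $|J(\chi)-J(\varphi)|\le C_Jn^{-2}$.*

The nonlinearity is essential. For $y_t+y_x=0$, the controlled part of the profile only takes values of the two modes.

**Theorem 3.3 (Exact asymptotics).** *Let (A1)–(A3) hold. Then $\Lambda$ attains a minimum $\Lambda_*$ on the set of optimal profiles, and*

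$$\lim_{n\to\infty}n^2(J_n-J_\infty)=\frac{\Lambda_*^3}{6}.$$

*Let $u_n\in U_n$ be optimal, with switching points $t_j^n$. Suppose that along a subsequence their profiles converge to $\bar\varphi$. Then $\bar\varphi$ is optimal and $\Lambda(\bar\varphi)=\Lambda_*$. If $\Lambda_*>0$, then along this subsequence*

$$\frac1n\sum_j\delta_{t_j^n}\ \rightharpoonup\ \frac1{\Lambda_*}(\Theta_{\bar\varphi})_\#(\rho_{\bar\varphi}\,dx).$$

### 3.3. Switching points on a fixed grid.

Here we consider regular attainable targets.

**(A4)** $\bar u\in C^1([0,T])$ satisfies $u^-<\bar u<u^+$. Its profile $\bar\varphi$ is $C^1$ on an open interval containing $[a,b]$, and $\Theta_{\bar\varphi}(b)>0$.

The times that determine $\bar\varphi$ on $[a,b]$ form the interval $\mathcal T=[\Theta_{\bar\varphi}(b),\Theta_{\bar\varphi}(a)]$. We define the *duty cycle* $\bar\alpha$ by

$$\alpha(t,w)=\frac{f(w)-f(u^-(t))}{f(u^+(t))-f(u^-(t))},\qquad \bar\alpha(t)=\alpha(t,\bar u(t)).$$

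For $\beta\in[0,1]$ we put

$$D_h(\beta)=\min\Big\{qh+\Big|\beta-\frac pq\Big|\ :\ p,q\in\mathbb Z,\ q\ge1,\ 0\le p\le q\Big\}.$$

The function $D_h$ is $1$-Lipschitz. Taking $q=\lceil h^{-1/2}\rceil$ shows that $h\le D_h\le3\sqrt h$ for $h\le1$. The notation $\asymp$ means two-sided bounds with constants independent of $h$, for small $h$.

**Theorem 3.4 (Diophantine law).** *Let (A1), (A2) and (A4) hold, and let $1\le r\le\infty$. Then*

$$E_r(h):=\min_{\chi\in\mathcal A^h}\|\chi-\bar\varphi\|_{L^r(a,b)}\ \asymp\ \|D_h\circ\bar\alpha\|_{L^r(\mathcal T)}.$$

**Corollary 3.5.** *Under the same assumptions, the following holds.*

(i) *If $\bar\alpha$ is not constant on $\mathcal T$, then $E_r(h)\ge ch^{2/3}$ and $E_\infty(h)\asymp h^{1/2}$.*

(ii) *If $\bar\alpha'$ has no zero on $\mathcal T$, then $E_r(h)\asymp h^{2/3}$ for $1\le r<3$.*

(iii) *Let $\bar\alpha\equiv\beta$ on $\mathcal T$. If $\beta$ is rational, then $E_r(h)\asymp h$; otherwise $E_r(h)/h\to\infty$. If $\beta$ is badly approximable, then $E_r(h)\asymp h^{2/3}$. If $\beta$ is a Liouville number, then $E_r(h)$ is not $O(h^{1/2+\varepsilon})$ for any $\varepsilon>0$.*

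Under (A4) we have $s_{\bar\varphi}>0$ on $[a,b]$; see §4.5. Theorem 3.3 with $\psi=(y-y_d)^2$ and $y_d=\bar\varphi$ then shows that $n$ movable switching points give an $L^2$-error of exact order $n^{-1}$. In case (ii), a grid with $N$ steps is therefore worth only about $N^{2/3}$ movable switching points.

**Example 1.** Let $f(y)=y^2/2$, $g=0$, $u^-\equiv1$, $u^+\equiv3$ and $\psi=(y-y_d)^2$. Let $u_0\equiv y_d\equiv k\in(1,3)$, with $kT>b$. Then $Y=x/(T-\theta)$ and $s=k/x$, so

$$J_n\sim 9k^2\big(b^{1/3}-a^{1/3}\big)^3n^{-2}.$$

Although the target is constant, the optimal switching is not periodic. Its limit density on $[T-b/k,T-a/k]$ is proportional to $(T-t)^{-2/3}$.

On a grid, the duty cycle is $(k^2-1)/8$. The optimal cost is of order $h^2$ for $k=2$, and of order $h^{4/3}$ for $k^2=1+\sqrt2$.

## 4. Proofs of the main results.

We first show that a control can be rounded between two backward characteristics without changing the profile elsewhere. We then compute the cost of one such cell and prove a matching lower bound. For grids, we also determine the fraction of time that each cell spends in the mode $u^+$.

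### 4.1. Exact local rounding.

**Lemma 4.1.** *Let $u\in U_{\rm ad}$ have profile $\varphi$. Let $a/2<x_1<x_2$ be continuity points of $\varphi$, with feet $\theta_1\ge\theta_2$, and put $I=(x_1,x_2)$.*

(i) *For $\sigma\in[\theta_2,\theta_1]$, let $u^\sigma$ equal $u^-$ on $(\theta_2,\sigma)$, $u^+$ on $(\sigma,\theta_1)$, and $u$ elsewhere. For some $\sigma$, the profile $\chi$ of $u^\sigma$ is continuous at $x_1,x_2$, equals $\varphi$ outside $I$, and satisfies*

$$\int_I(\chi-\varphi)=0,\qquad |\chi-\varphi|\le\omega_\varphi(I).$$

(ii) *Replacing $u$ by $u^+$ on $(0,\theta_2)$ does not change the profile on $(0,x_2)$. Replacing $u$ by $u^-$ on $(\theta_1,T)$ does not change it on $(x_1,\infty)$.*

*Proof.* (i) Let $\Delta^\sigma$ be the profile of $u^\sigma$ minus $\varphi$. Its integral over $\Omega$ is continuous in $\sigma$, nonnegative at $\sigma=\theta_2$ and nonpositive at $\sigma=\theta_1$. Choose a zero $\sigma$ and write $\Delta=\Delta^\sigma$.

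By Lemma 2.2(i), $\Delta\le0$ on $(0,x_1)$ and $\Delta\ge0$ on $(x_2,\infty)$. By Lemma 2.2(ii), $\Delta\ge0$ on $(0,x_\sigma)$ and $\Delta\le0$ on $(x_\sigma,\infty)$.

If $x_\sigma\notin I$, then $\Delta$ has one sign and hence vanishes. If $x_\sigma\in I$, then $\Delta=0$ outside $I$, and

$$\chi(x_1+)\ge\varphi(x_1)=\chi(x_1-)\ge\chi(x_1+).$$

The same argument gives continuity at $x_2$. On $I$, both profiles lie between $\varphi(x_2)-E(x_2-x)$ and $\varphi(x_1)+E(x-x_1)$. These bounds differ by at most $\omega_\varphi(I)$.

(ii) In each case, order preservation gives one inequality and Lemma 2.2(i) gives the opposite one. ∎

**Definition 4.2.** Let $\varphi\in\mathcal A$. A *cell* is an interval $I=(x_1,x_2)$, $x_1>a/2$, whose endpoints are continuity points of $\varphi$. Put $\theta_i=\Theta_\varphi(x_i)$. A profile $\chi\in\mathcal A$ is a *rounding of $\varphi$ on $I$* if:

- **(R1)** $\int_I(\chi-\varphi)=0$, and $|\chi-\varphi|\le\omega_\varphi(I)$ on $I$.
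- **(R2)** $\theta_2\le\Theta_\chi\le\theta_1$ on $I$, and $\Theta_\chi(x)\in\{\theta_1,\theta_2\}$ for almost every $x\in I$ that is free for $\chi$.
- **(R3)** If $\theta_1=\theta_2$, then $\chi=\varphi$ on $I$.

**Lemma 4.3.** *Given $\varphi\in\mathcal A$ and $m$ adjacent cells, some $\chi\in\mathcal A_{2m+1}$ is a rounding of $\varphi$ on each of them.*

*Proof.* First let $\varphi$ be the profile of a control. Apply Lemma 4.1(i) to the cells in turn, and then Lemma 4.1(ii) at the two outer endpoints. The resulting control has at most $2m+1$ switching points.

Property (R1) is clear. Property (R2) follows from monotonicity and Lemma 2.3(i), because there is no downward switch in $(\theta_2,\theta_1)$. By (2.5) we also have

$$\|\chi-\varphi\|_{L^1(I)}\le C(\theta_1-\theta_2).$$

In general, approximate $\varphi$ by profiles of controls, and the endpoints by continuity points of these profiles. A subsequence of the roundings converges in $\mathcal A_{2m+1}$. Property (R1) and the last estimate pass to the limit, and the latter gives (R3). Property (R2) passes to the limit because $\Theta$ is continuous on $\Gamma$ and the free points are relatively open. ∎

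*Proof of Theorem 3.2.* Choose $a=p_0<\dots<p_k=b$, $k\le m$, with $\omega_\varphi((p_{j-1},p_j))\le C/m$. In particular $p_j-p_{j-1}\le C/m$. Surround each $p_j$ by a cell of length at most $\varepsilon$. Apply Lemma 4.3 to these cells and the $k$ cells between them, and let $\varepsilon\to0$.

By compactness we obtain $\chi\in\mathcal A_{4m+3}$ with $|\chi-\varphi|\le C/m$ on $(a,b)$, such that $\chi-\varphi$ has mean zero on each $(p_{j-1},p_j)$. This gives both estimates; small $n$ are absorbed into $C$. Finally,

$$J(\chi)-J(\varphi)=\int_a^b\psi_y(\varphi,y_d)(\chi-\varphi)\,dx+O(n^{-2}).$$

Integrate by parts, using that $\psi_y(\varphi,y_d)$ has uniformly bounded variation. ∎

### 4.2. Variations at free points.

At a free point we shrink the rectangle $Q$ of Lemma 2.4 so that $u^-(\theta)<W(x,Y(x,\theta))<u^+(\theta)$ on $Q$.

**Lemma 4.4.** *Let $\varphi\in\mathcal A$, and let $(x_1,x_2)$ be a cell with $\varphi(x_i)=Y(x_i,\theta_i)$, $(x_i,\theta_i)\in Q$ and $\theta_2<\theta_1$. Let $\vartheta:(x_1,x_2)\to[\theta_2,\theta_1]$ be nonincreasing. Then the function that equals $Y(\cdot,\vartheta)$ on the cell and $\varphi$ elsewhere belongs to $\mathcal A$.*

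*Proof.* Since $\mathcal A$ is closed, we may assume by approximation that $\varphi$ is the profile of a control, $\vartheta\in C^1([x_1,x_2])$, $\vartheta'<0$ and $\vartheta(x_i)=\theta_i$. Lemma 2.4 gives

$$\frac d{dx}\Xi(t;x,\vartheta(x))=\Xi_x+\Xi_\theta\vartheta'>0,\qquad \vartheta(x)\le t\le T.$$

These characteristics therefore foliate the region between the backward characteristics from $x_1$ and $x_2$. They define a $C^1$ solution there, whose boundary trace is $C^1$ and lies between the modes.

On the two bounding characteristics, its values agree with the traces of the original solution. The glued function is thus the entropy solution for a control in $U_{\rm ad}$. ∎

For the rest of the proof of Theorem 3.3, $\bar\varphi$ denotes an optimal profile. We write $\bar\Theta,s,\rho$ for the associated functions, and put

$$P=\mathbf 1_{(a,b)}\psi_y(\bar\varphi,y_d),\qquad \Psi(x,\theta)=\psi(Y(x,\theta),y_d(x)),\qquad G(x)=\Psi_\theta(x,\bar\Theta(x)).$$

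The last two functions are defined locally.

**Lemma 4.5.** *Let $x_0\in(a,b)$ be a free point of differentiability with $s(x_0)>0$, at which $y_d$ is continuous. Near $x_0$, the function $G$ has a primitive $B\ge0$ that vanishes on the support of $d\bar\Theta$. Moreover $P(x_0)=0$.*

*Proof.* Take a small cell $I=(x_1,x_2)\ni x_0$. Then $\theta_1>\theta_2$, since $\bar\Theta'(x_0)<0$. Let $B$ be the primitive of $G$ with $\min_{\bar I}B=B(p)=0$. Let $\vartheta$ equal $\theta_1$ to the left of $p$ and $\theta_2$ to its right.

By Lemma 4.4, all convex combinations of $\bar\Theta$ and $\vartheta$ yield profiles in $\mathcal A$. Optimality and integration by parts give

$$0\le\int_IG(\vartheta-\bar\Theta)\,dx=-\int_IB\,|d\bar\Theta|.$$

So $B$ vanishes on the support of $d\bar\Theta$, which contains $x_0$. Since $G$ is continuous at this minimum of $B$, we obtain $0=G(x_0)=P(x_0)Y_\theta$. ∎

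### 4.3. Classification of points and the upper bound.

For a cell $I$, let $e(I)$ be the supremum of $0$ and of the numbers

$$\int_{I\cap(a,b)}\big(\psi(\chi,y_d)-\psi(\bar\varphi,y_d)\big)\,dx,$$

where $\chi$ ranges over the roundings of $\bar\varphi$ on $I$. Fix a cell $(a',b')\supset[a,b]$, and let $\mu=\omega_{\bar\varphi}+|dP|$ on it. Taylor expansion and (R1) give

$$e(I)\le C\,|I|\,\mu(I)^2\qquad\text{for }I\subset(a',b').\tag{4.1}$$

**Lemma 4.6.** *For almost every $x_0\in(a',b')$,*

$$\limsup_{I\ni x_0,\ |I|\to0}\frac{e(I)}{|I|^3}\le\frac{\rho(x_0)^3}{24}.$$

*Proof.* We may assume that $x_0\in(a,b)$, that $\bar\varphi$ and $P$ are differentiable at $x_0$, and that $y_d$ is continuous there. Put $\ell=|I|$ and $\Delta=\chi-\bar\varphi$. By (R1), $\Delta=O(\ell)$, and the integral to be estimated equals

$$\int_I(P-P(x_0))\Delta\,dx+\frac12\psi_{yy}(\bar\varphi(x_0),y_d(x_0))\int_I\Delta^2dx+o(\ell^3).\tag{4.2}$$

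All estimates here and below are uniform in $\chi$. Expression (4.2) is $o(\ell^3)$ whenever $\|\Delta\|_{L^1(I)}=o(\ell^2)$. Apart from one point, the following cases are exhaustive.

**Case I:** *$\bar\Theta=0$ near $x_0$.* Then $\Delta=0$ by (R3).

**Case R:** *$\bar\Theta(x_0)>0$ and $s(x_0)=0$.* Then $\theta_1-\theta_2=o(\ell)$. Property (R2) and Lemma 2.4 give $\Delta=o(\ell)$.

**Case S:** *$\bar\Theta(x_0)>0$ and $x_0$ is not free.* Suppose that $W=u^+(\Theta)$ at $(x_0,\bar\varphi(x_0))$; the other mode is treated in the same way. By Lemma 2.3(ii), the $C^1$ function $H=W-u^+(\Theta)$ has nonzero gradient at this point and is nonpositive on $\Gamma$ nearby.

The function $H(x,\bar\varphi(x))$ has a local maximum at $x_0$. Hence $H_x+H_\eta\bar\varphi'=0$ there, and so $H_\eta\ne0$. On $I$ we obtain

$$0\ge H(x,\chi(x))=H_\eta\Delta(x)+o(\ell).$$

Since $\Delta$ has mean zero, $\|\Delta\|_{L^1(I)}=o(\ell^2)$.

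**Case F:** *$x_0$ is free and $s(x_0)>0$.* By Lemma 4.5, $P=P'=0$ at almost every such point. The first term of (4.2) is therefore $o(\ell^3)$.

For small $\ell$, all points of $I$ are free for $\chi$. By (R2), $\Theta_\chi$ equals $\theta_1$ on an interval $(x_1,p)$ and $\theta_2$ on $(p,x_2)$. On the part adjacent to $x_i$,

$$\Delta(x)=Y(x,\theta_i)-Y(x,\bar\Theta(x))=s(x_0)(x-x_i)+o(\ell).$$

The mean-zero condition places $p$ within $o(\ell)$ of the midpoint. Thus $\int_I\Delta^2=s(x_0)^2\ell^3/12+o(\ell^3)$, as required. ∎

**Lemma 4.7.** *Every optimal profile satisfies $\limsup_n n^2(J_n-J_\infty)\le\Lambda(\bar\varphi)^3/6$.*

*Proof.* Put $\kappa=24^{-1/3}\rho$ and fix $\varepsilon\in(0,1)$. Approximate $\kappa$ in $L^1$ within $\varepsilon^4$ by a nonnegative continuous function, and add $\varepsilon$. The resulting function $\hat\kappa>0$ on $[a',b']$ satisfies

$$\int\hat\kappa\le\int\kappa+C\varepsilon,\qquad |\{\hat\kappa\le\kappa\}|\le\varepsilon^3.$$

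Divide $(a',b')$ into $m$ cells with $\int_I\hat\kappa\le(1+1/m)m^{-1}\int\hat\kappa$. Call a cell *good* if $e(I)\le(\int_I\hat\kappa)^3$. The good cells contribute at most $(1+o(1))m^{-2}(\int\hat\kappa)^3$. By Lemma 4.6, the union $Z_m$ of the other cells satisfies $\limsup|Z_m|\le\varepsilon^3$.

Let $k=\lceil\varepsilon m\rceil$. Choose at most $k-1$ points that divide $(a',b')$ into open intervals of $\mu$-measure at most $C/k$. Surround these points by cells of total length at most $m^{-3}$. Subdivide $Z_m$ at those endpoints of the new cells that lie in $Z_m$. By (4.1), the resulting cells in $Z_m$ contribute at most $C(|Z_m|k^{-2}+m^{-3})$.

We now have at most $m+2k$ cells, and

$$\limsup_{m\to\infty}m^2\sum_Ie(I)\le\Big(\int\kappa\Big)^3+C\varepsilon.$$

Apply Lemma 4.3, with $m$ maximal subject to $2(m+2k)+1\le n$. Then $n/m\to2(1+2\varepsilon)$. Letting $\varepsilon\to0$ gives the bound $4(\int\kappa)^3=\Lambda(\bar\varphi)^3/6$. ∎

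### 4.4. The lower bound.

Let $\nu=\bar\Theta_\#(\rho\,dx)$. This measure has no atoms, since $\bar\Theta'<0$ wherever $\rho>0$.

**Lemma 4.8.** *Let $u_n\in U_n$ have profiles $\varphi_n$ and switching points $t_j^n$. Suppose that along a subsequence $\varphi_n\to\bar\varphi$ and $n^{-1}\sum_j\delta_{t_j^n}\rightharpoonup\pi$. Then, for every $\tau\in(0,T)$,*

$$6\liminf_n n^2(J(\varphi_n)-J_\infty)\ge\frac{\nu([0,\tau))^3}{\pi([0,\tau))^2}+\frac{\nu((\tau,T])^3}{\pi((\tau,T])^2},\tag{4.3}$$

*with the convention $0/0=0$.*

*Proof. Localization.* Let $F$ be the set of points where $\rho>0$ and where $y_d$ and all $\varphi_n$ are continuous. Fix $\varepsilon\in(0,1)$. For $x_0\in F$, Lemma 4.5 shows that

$$\Psi_{\theta\theta}=\psi_{yy}Y_\theta^2+\psi_yY_{\theta\theta}\longrightarrow\lambda_0>0\qquad\text{as }(x,\theta)\to(x_0,\bar\Theta(x_0)),$$

where $\lambda_0$ is the value of $\psi_{yy}Y_\theta^2$ at the limit point.

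Almost every $x_0\in F$ thus lies in arbitrarily small intervals $I=[x_1,x_2]$ with endpoints in $F$ and the following properties:

- The primitive $B$ of Lemma 4.5 is defined on $I$, and $B(x_1)=B(x_2)=0$.
- $\rho^3\le(1+\varepsilon)\lambda_0|\bar\Theta'|^2$ almost everywhere on $I$.
- The interval $T_I=[\bar\Theta(x_2),\bar\Theta(x_1)]$ does not contain $\tau$.
- $\Psi_{\theta\theta}\ge\lambda:=(1-\varepsilon)\lambda_0$ on a rectangle in $Q$ that is a neighborhood of $I\times T_I$.
- For large $n$, $\varphi_n=Y(\cdot,\Theta_n)$ on $I$, where $\Theta_n=\Theta_{\varphi_n}$.

The last property follows from convergence at the endpoints and (2.3). By Vitali's theorem, finitely many disjoint such intervals carry all but $\varepsilon$ of the measure $\rho\,dx$. The corresponding $T_I$ are disjoint, since $\bar\Theta'<0$ at the endpoints.

*Improving $\varphi_n$.* On each $I$, let $\tilde\Theta_n$ be the truncation of $\bar\Theta$ to $[\Theta_n(x_2),\Theta_n(x_1)]$. By Lemma 4.4 we may replace $\Theta_n$ by $\tilde\Theta_n$ on all the intervals. Hence

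$$J(\varphi_n)-J_\infty\ge\sum_I\int_I\big(\Psi(x,\Theta_n)-\Psi(x,\tilde\Theta_n)\big)\,dx.$$

Where the truncation is active, $\tilde\Theta_n-\bar\Theta$ and $\Theta_n-\tilde\Theta_n$ do not have opposite signs. By convexity, the integrand is therefore at least

$$G\,(\Theta_n-\tilde\Theta_n)+\tfrac\lambda2|\Theta_n-\tilde\Theta_n|^2.$$

Since $|d\tilde\Theta_n|\le|d\bar\Theta|$, Lemma 4.5 gives

$$\int_IG(\Theta_n-\tilde\Theta_n)\,dx=\int_IB\,|d\Theta_n|-\int_IB\,|d\tilde\Theta_n|\ge0.$$

Thus

$$J(\varphi_n)-J_\infty\ge\sum_I\frac\lambda2\int_I|\Theta_n-\tilde\Theta_n|^2dx.\tag{4.4}$$

*Counting switching points.* All points of $I$ are free for $\varphi_n$. So $\Theta_n$ is a step function on $I$, whose $m_n$ values are downward switching points. Between two of these there is an upward switch. Therefore

$$\limsup_n 2m_n/n\le\pi(T_I).\tag{4.5}$$

*Quantization.* Let $I'$ be a compact interval in the interior of $I$. For large $n$ we have $\tilde\Theta_n=\bar\Theta$ on $I'$. For an interval $K$, put

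$$q(K)=|K|^{-3}\min_{\theta}\int_K|\bar\Theta-\theta|^2dx.$$

Let $K_n(x)$ be the step of $\Theta_n|_{I'}$ that contains $x$. Hölder's inequality yields

$$m_n^2\int_{I'}|\Theta_n-\bar\Theta|^2dx\ge\Big(\int_{I'}q(K_n(x))^{1/3}dx\Big)^3.$$

Where $\bar\Theta'(x)<0$, the convergence $\Theta_n\to\bar\Theta$ forces $|K_n(x)|\to0$. Hence $q(K_n(x))\to\bar\Theta'(x)^2/12$ at almost every such point. Fatou's lemma and exhaustion of $I$ give

$$\liminf_n m_n^2\int_I|\Theta_n-\tilde\Theta_n|^2dx\ge\frac1{12}\Big(\int_I|\bar\Theta'|^{2/3}dx\Big)^3.$$

Together with (4.4) and (4.5), this shows that

$$6\liminf_n n^2(J(\varphi_n)-J_\infty)\ge\frac{1-\varepsilon}{1+\varepsilon}\sum_I\frac{(\int_I\rho)^3}{\pi(T_I)^2}.$$

Apply Hölder's inequality $\sum A_i^3/p_i^2\ge(\sum A_i)^3/(\sum p_i)^2$ separately on each side of $\tau$, and let $\varepsilon\to0$. ∎

*Proof of Theorem 3.3.* Let $u_n$ be optimal. By compactness and Lemma 4.7, every subsequence has a further subsequence to which Lemma 4.8 applies, with $\bar\varphi$ optimal.

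Since $\pi([0,T])\le1$, the right-hand side of (4.3) is at least $\Lambda(\bar\varphi)^3$. By Lemma 4.7, the left-hand side is at most the infimum of $\Lambda^3$ over all optimal profiles. This proves that the infimum is attained at $\bar\varphi$, and it identifies the limit.

If $\Lambda_*>0$, equality in Hölder's inequality forces $\pi=\nu/\Lambda_*$ on both $[0,\tau)$ and $(\tau,T]$ in total mass, for every $\tau$. Hence $\pi=\nu/\Lambda_*$. ∎

### 4.5. Fixed grids.

The next lemma determines the duty cycle of a cell up to an error of the order of its duration, also for nonlinear sources.

**Lemma 4.9.** *Let $\Gamma_0\subset\Gamma\cap\{\Theta>0\}$ be compact, and let $K_0>0$. There are $\delta_0,C>0$ with the following property.*

*Let $u\in U_{\rm ad}$ have profile $\varphi$. Let $x_1<x_2$, with $(x_i,\varphi(x_i))\in\Gamma_0$, feet $\theta_i$ and boundary values $w_i=W(x_i,\varphi(x_i))$. Assume that*

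$$0<\delta:=\theta_1-\theta_2\le\delta_0,\qquad x_2-x_1+|\varphi(x_2)-\varphi(x_1)|\le K_0\delta.$$

*If $u$ is on/off on $(\theta_2,\theta_1)$ and equals $u^+$ for a fraction $\beta$ of this time, then*

$$|\beta-\alpha(\theta_2,w_2)|\le C\delta.$$

*Proof.* Let $(\zeta_i,v_i)$ be the two backward characteristics. On $[\theta_1,T]$ they differ by $O(\delta)$. By transversality and compactness, $\zeta_1(t)\ge c(t-\theta_1)$. Applying (2.3) from both sides gives

$$|y(t,x)-v_2(t)|\le C\min\Big\{1,\frac\delta{t-\theta_1}\Big\}\qquad\text{for }t>\theta_1,\ \zeta_1<x<\zeta_2.$$

Put $\zeta_1=0$ on $[\theta_2,\theta_1]$, and let $m(t)=\int_{\zeta_1}^{\zeta_2}(y-v_2)\,dx$. For $t>\theta_1$, the balance law gives

$$\dot m=f(v_1)-f(v_2)-f'(v_1)(v_1-v_2)+\int_{\zeta_1}^{\zeta_2}\big(g(t,x,y)-g(t,\zeta_2,v_2)\big)dx.$$

Expanding $g$ to first order in $y$, we obtain

$$|\dot m|\le C\Big(|m|+\delta^2+\delta\min\Big\{1,\frac{\delta^2}{(t-\theta_1)^2}\Big\}\Big).$$

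The last term has integral $O(\delta^2)$, and $m(T)=O(\delta^2)$. Gronwall's lemma gives $m(\theta_1)=O(\delta^2)$.

There is no outflow during $(\theta_2,\theta_1)$ if $\delta_0$ is small. Otherwise, a backward characteristic from a point close to the boundary would have negative speed down to time $\theta_2$, and would cross $\zeta_2$. Hence $\dot m=f(u)-f(w_2)+O(\delta)$ on this interval. Since $m(\theta_2)=0$,

$$\int_{\theta_2}^{\theta_1}f(u)\,dt=\delta f(w_2)+O(\delta^2).$$

As the modes are $C^1$, this is the assertion. ∎

*Proof of Theorem 3.4.* Choose $a/2<a'<a<b<b'$ such that $\bar\varphi$ is $C^1$ and $\bar\Theta:=\Theta_{\bar\varphi}>0$ on $[a',b']$. Put $X(\theta)=\zeta(T;\theta,\bar u(\theta))$. By Lemma 2.3, $\bar\Theta$ is $C^1$ and $X(\bar\Theta(x))=x$. Hence $\bar\Theta'<0$ on $[a',b']$, and $X'<0$ on $\mathcal T'=\bar\Theta([a',b'])$. By Lemma 2.4, also $\zeta_w(T;\theta,\bar u(\theta))>0$ on $\mathcal T'$.

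Fix a compact neighborhood of the graph of $\bar\varphi|_{[a',b']}$ on which $\Theta,W$ are $C^2$ and all points of $\Gamma$ are free. Let $\Gamma_0$ be its intersection with $\Gamma$. We write $D=D_h\circ\bar\alpha$. This function is Lipschitz, uniformly in $h$.

*Lower bound.* Let $\chi\in\mathcal A^h$, $x\in[a,b]$ and $d=D(\bar\Theta(x))$. Let $K\subset[a,b]$ be an interval of length $\varepsilon d$ that contains $x$. We claim that for a small fixed $\varepsilon$ and all small $h$,

$$\frac1{|K|}\int_K|\chi-\bar\varphi|\,dx\ge\varepsilon^2d.\tag{4.6}$$

Otherwise there are points $x_1,x_2$ in the two outer thirds of $K$ with $|\chi-\bar\varphi|(x_i)\le3\varepsilon^2d$. Their feet satisfy $\Theta_\chi(x_i)=\bar\Theta(x_i)+O(\varepsilon^2d)$. The difference $\delta$ of the feet therefore lies between $c\varepsilon d$ and $C\varepsilon d$.

Both points are free, so both feet are switching points, and $\delta=qh$ with an integer $q\ge1$. The fraction of time spent in $u^+$ between the feet is $p/q$ with an integer $p\in[0,q]$. Lemma 4.9 applies with $K_0$ independent of $\varepsilon$, and gives

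$$d\le qh+|p/q-\bar\alpha(\bar\Theta(x))|\le C\varepsilon d.$$

This is impossible for small $\varepsilon$, which proves (4.6).

The case $r=\infty$ follows at once. For $r<\infty$, the Lipschitz bound gives $D\circ\bar\Theta\le Cd$ on the fivefold enlargement $5K$, intersected with $[a,b]$. By Jensen's inequality,

$$\int_{5K\cap[a,b]}(D\circ\bar\Theta)^r\,dx\le C\int_K|\chi-\bar\varphi|^r\,dx.$$

Choose disjoint intervals $K$ whose enlargements cover $[a,b]$, sum, and change variables.

*Upper bound: the control.* Let $\tau_0$ be the largest grid point not exceeding $\bar\Theta(b)$. Given $\tau_j$, put $s_j=\max(\tau_j,\bar\Theta(b))$, let $(p_j,q_j)$ attain the minimum defining $D(s_j)$, and set $\tau_{j+1}=\tau_j+q_jh$. Stop at the first $\tau_k\ge\bar\Theta(a)$.

On the block $(\tau_j,\tau_{j+1})$, let $u_h$ equal $u^-$ for $q_j-p_j$ steps and then $u^+$ for $p_j$ steps. Put $u_h=u^+$ before $\tau_0$ and $u_h=u^-$ after $\tau_k$. Then $u_h\in U^h$. Denote its profile by $\chi_h$.

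*Upper bound: two barriers.* Define the piecewise linear function

$$\lambda(t)=\max_{j<k}\big(LD(s_j)-\varepsilon|t-s_j|\big)^+.$$

We first choose $\varepsilon\le1$ small, then $L\ge2$ large, and finally $h$ small. We have $\lambda\le3L\sqrt h$ and $|\lambda'|\le\varepsilon$. On block $j$ we have $\lambda\ge(L-1)D(s_j)$.

The controls $\bar u\pm\lambda$ are admissible. For small $\varepsilon$, the maps

$$X_\pm(\theta)=\zeta(T;\theta,(\bar u\pm\lambda)(\theta))$$

satisfy $-C\le X_\pm'\le-c$ and $X_-\le X\le X_+$ on $\mathcal T'$.

By (2.5) and (2.3), the profiles $\varphi_\pm$ of these controls converge to $\bar\varphi$ locally uniformly on $(a',b')$ as $h\to0$. On a fixed neighborhood of $[a,b]$, the feet of both one-sided limits of $\varphi_\pm$ therefore lie in $\mathcal T'$. By Lemma 2.3(i), these feet solve $X_\pm(\theta)=x$. Thus $\Theta_{\varphi_\pm}=X_\pm^{-1}$ there, the profiles $\varphi_\pm$ are Lipschitz with a constant independent of $L$ and $h$, and

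$$|\Theta_{\varphi_\pm}-\bar\Theta|+|\varphi_\pm-\bar\varphi|\le C\lambda\circ\bar\Theta.\tag{4.7}$$

Apply Lemma 4.1(i) to $\bar u\pm\lambda$ on all cells $(X_\pm(\tau_{j+1}),X_\pm(\tau_j))$. We obtain controls $\hat u_\pm$ that use first $u^-$ and then $u^+$ on each block, with fractions $\beta_j^\pm$ spent in $u^+$. Lemma 4.9 gives

$$\pm\big(\beta_j^\pm-\bar\alpha(s_j)\big)\ge c\lambda(\tau_j)-CD(s_j),$$

with $c,C$ independent of $L$. For large $L$, it follows that $\beta_j^-\le p_j/q_j\le\beta_j^+$.

Replace $\hat u_+$ by $u^+$ before $\tau_0$, and $\hat u_-$ by $u^-$ after $\tau_k$. By Lemma 4.1(ii), this does not change their profiles $\chi_\pm$ on $(a,b)$, because $X_+(\tau_0)\ge b$ and $X_-(\tau_k)\le a$. Now $\hat u_-\le u_h\le\hat u_+$ on $(0,T)$, so

$$\chi_-\le\chi_h\le\chi_+.$$

On cell $j$ we have $|\chi_\pm-\varphi_\pm|\le Cq_jh\le C\lambda\circ\Theta_{\varphi_\pm}$. Outside the cells, $\chi_\pm=\varphi_\pm$ on $(a,b)$. With (4.7) and $|\lambda'|\le1$, we conclude that

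$$|\chi_h-\bar\varphi|\le C\lambda\circ\bar\Theta\qquad\text{on }(a,b).$$

*Upper bound: the norm of $\lambda$.* For $\gamma>0$, the set $\{\lambda>\gamma\}$ is covered by the intervals with center $s_j$ and radius $LD(s_j)/\varepsilon$ for which $LD(s_j)>\gamma$. Since $D$ is Lipschitz, a fixed fraction of each such interval lies in $\mathcal T\cap\{D>\gamma/(2L)\}$. Vitali's covering lemma gives

$$|\{\lambda>\gamma\}|\le C\,|\mathcal T\cap\{D>\gamma/(2L)\}|.$$

Hence $\|\lambda\|_{L^r}\le C\|D\|_{L^r(\mathcal T)}$, which completes the proof. ∎

*Proof of Corollary 3.5.* For $t\ge h$, the following estimates hold on $[0,1]$:

$$|\{D_h\le t\}|\le\frac{4t^3}{h^2},\qquad |\{D_h>2t\}|\le\frac{4h^2}{t^3}.\tag{4.8}$$

The first set is covered by intervals of length $2t$ around the fractions with $q\le t/h$.

For the second estimate, put $R=t/h$. Dirichlet's theorem gives $q\le R$ and $p$ with $|\beta-p/q|\le1/(qR)$. If $D_h(\beta)>2t$, then $|\beta-p/q|>t$, so $q<1/(tR)$. Such $\beta$ have total measure at most

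$$\sum_{q<1/(tR)}(q+1)\frac2{qR}\le\frac4{tR^2}.$$

Next, suppose that $\gamma=|\beta-p/q|>0$. Every fraction within $\gamma/2$ of $\beta$ differs from $p/q$, and so has denominator at least $2/(3q\gamma)$. Hence

$$D_h(\beta)\ge\min\Big\{\frac\gamma2,\frac{2h}{3q\gamma}\Big\}.\tag{4.9}$$

(i) Use the first estimate of (4.8), with $t$ a small multiple of $h^{2/3}$, on an interval where $\bar\alpha'\ne0$. For $r=\infty$, use (4.9) with a fixed fraction in the interior of $\bar\alpha(\mathcal T)$ and $\gamma=\sqrt h$, together with $D_h\le3\sqrt h$.

(ii) The second estimate of (4.8) gives $\int_0^1D_h^r\le Ch^{2r/3}$ for $r<3$. Change variables and combine with (i).

(iii) Here $E_r(h)\asymp D_h(\beta)$, and the rational case is immediate. If $D_h(\beta)\le Ch$ along a sequence $h\to0$, the minimizing denominators are bounded, so $\beta$ is rational.

If $|\beta-p/q|\ge c/q^2$ for all fractions, then $D_h(\beta)\ge ch^{2/3}$. Dirichlet's theorem with $R=h^{-1/3}$ gives $cR\le q\le R$ and $|\beta-p/q|\le CR^{-2}$, which proves the reverse bound.

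If $\beta$ is a Liouville number, then for each $N$ there are infinitely many fractions with $\gamma\le q^{-N}$. For $h=q\gamma^2$, estimate (4.9) gives $D_h(\beta)\ge\frac12h^{1/(2-1/N)}$. ∎

## 5. Conclusion and future work.

For terminal tracking under (A1)–(A3), the cost of having only $n$ movable switching points is $(\Lambda_*^3/6+o(1))n^{-2}$. When $\Lambda_*>0$, the limit density in Theorem 3.3 describes where optimal switching points lie, and it suggests a starting point for gradient methods based on [15, 18].

For targets satisfying (A4), a fixed grid loses an order of accuracy unless the duty cycle is a rational constant. This loss already occurs for the exact entropy solution, before any discretization of the state equation.

Several questions remain open. Theorem 3.3 does not give the order of the gap when $\Lambda_*=0$. Theorem 3.4 does not cover targets with shocks or unattainable targets. We also do not know whether $h^{-2/3}E_2(h)$ converges in the situation of Corollary 3.5(ii).
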